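# A Short Proof of the Complexity Bounds for Riemannian Dueling Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In dueling optimization, a function is minimized from pairwise comparisons of its values. Ren, Roy and Ma introduced Riemannian Dueling Normalized Gradient Descent (RDNGD) for this problem on manifolds. Their main theorem gives an $O(d/\epsilon)$ complexity for smooth, geodesically convex objectives. Their analysis computes the mean of an idealized gradient estimator and bounds the probability that the real estimator differs from it. We give a proof that needs neither step. It uses one inequality, valid for every sampled direction, and one stopped potential. All the original parameters and both step size rules are retained, and the same inequality gives their $O(d/\epsilon^2)$ nonconvex theorem. As in the original proof, the solution is taken to minimize the objective over the whole manifold. We show that the convex theorem is false if this convention is simply dropped.

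## 1. Introduction

It is often easier to learn which of two decisions is better than to score either one, and decisions such as rotations or covariance matrices range over curved spaces. Ren, Roy and Ma (2026), cited below as RRM, therefore study
$$
\min_{x\in\mathcal X\subseteq\mathcal M} f(x), \tag{1}
$$
where $\mathcal M$ is a $d$-dimensional Riemannian manifold and $f$ is observed only through
$$
\mathcal Q_f(x,y)=2\cdot\mathbb 1\big(f(x)>f(y)\big)-1. \tag{2}
$$
Let $x^*$ solve (1) and put $f^*=f(x^*)$. At step $k$, RDNGD draws a unit tangent vector $u_k$ and uses one comparison to choose between $\pm u_k$. It then moves a distance $\eta_k$ in that direction and projects onto $\mathcal X$. We give short proofs of its convex complexity bound (RRM, Theorem 3.7) and of the nonconvex companion (RRM, Theorem 3.6).

### 1.1. Review of Earlier Analyses

The Euclidean method is due to Saha et al. (2021), whose plan of proof RRM refine. A reflection argument identifies the mean of the ideal estimator $\operatorname{sign}(\langle\operatorname{grad}f,u\rangle)u$. An anti-concentration estimate then bounds the chance that a comparison gives the other sign. The resulting bias has $\|\operatorname{grad}f\|$ in its denominator, so further lemmas must control the gradient and the distance to $x^*$ along the trajectory.

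Scheinberg and Xiong (2026), Richtárik and Mahran (2026) and Lobanov (2026) study other comparison methods in Euclidean space. Lobanov's accelerated method is the closest of these. Its analysis also uses a bias bound, and cancels the inverse gradient norm by weighting with the objective gap. We know of no other proof of the two theorems of RRM.

Several of our ingredients are standard. The nonconvex telescoping argument is that of Bergou et al. (2020) and RRM. Measuring progress by the component of $x-x^*$ along the normalized gradient comes from the subgradient method (Nesterov, 2004, Section 3.2). Lemma 3.1 uses the classical fact that the means $\mathbb E[s(u)u]$ with $|s|\le1$ lie in a convex body with support function $\mathbb E|\langle\cdot,u\rangle|$ (see Bolker, 1969). As in RRM, curvature enters through the inequality of Zhang and Sra (2016).

### 1.2. Motivating Example

One example shows what can be proved. Let $\mathcal X$ be the unit disc in $\mathbb R^2$, and take $x_0=0$ and $f(x)=\frac12\|x-ae_1\|^2$. Projection never increases $|\langle x,e_1\rangle|$. Hence every iterate has first coordinate at most $1/4$ on the event
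$$
B=\Big\{\textstyle\sum_k\eta_k|\langle u_k,e_1\rangle|\le\frac14\Big\}.
$$
For any finite or summable sequence of steps, $\mathbb P(B)>0$: the tail of the sum is always small, and the finitely many remaining terms are small with positive probability.

**Active constraints.** For $a\ge1$ we have $x^*=e_1$, and the parameters in RRM's Theorem 3.7 do not depend on $a$. Yet the expected error is at least $\frac34(a-1)\mathbb P(B)$, which is unbounded in $a$. So that theorem cannot hold for arbitrary constrained minimizers. RRM's proof treats $x^*$ as a minimizer over all of $\mathcal M$ (see the proofs of their Lemmas B.3, B.5 and B.6). We record this as Assumption 2.5.

**Unlucky runs.** For $a=1/2$ that assumption holds, but the error is at least $1/32$ on $B$. RRM's argument by contradiction takes expectations as though the event that every iterate is bad were certain, and concludes that every run succeeds. A proof of the bound in expectation must instead account for the runs that fail.

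The case $a=1/2$ also rules out the expectation bound for the restarted method (RRM, Theorem 3.10), read with the geometrically decreasing tolerances used in its proof. Those steps are summable and independent of $\epsilon$, so the expected error is at least $\mathbb P(B)/32$ after any number of phases.

### 1.3. Contributions

- We replace the bias analysis by one inequality, Lemma 3.1, whose error term is the constant $L\nu$.
- We deduce both RDNGD theorems with the original constants, in every dimension. The convex proof consists of Appendices B and D, and it accounts for the unlucky runs.

Table 1 compares the two convex proofs. We do not treat RRM's separate Frank–Wolfe algorithm.

**Table 1.** Ingredients of the convex theorem. Both proofs also use the Zhang–Sra inequality.

| Task | RRM | This paper |
|---|---|---|
| Mean of the ideal estimator | Reflection, spherical density, Gautschi's inequality | Only the scalar bound (7) |
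| Probability of a wrong sign | Spherical density, Gautschi's inequality | Not needed |
| Bounds along the trajectory | Lemmas B.3 and B.4 | Not needed |
| Progress in one step | Proposition 3.3, Lemma B.5 | Lemma 3.1, Proposition 3.2 |
| Cosine annealing | Three identities and a second proof | The same proof |
| Final step | Contradiction, with the gap above | Two moments of one potential |

## 2. Preliminaries

The manifold $\mathcal M$ is complete and connected, with distance $\operatorname{dist}$ and exponential map $\operatorname{Exp}$.

**Definition 2.1 (Geodesic $L$-smoothness).** A function $f:\mathcal M\to\mathbb R$ is geodesically $L$-smooth if its gradient is $L$-Lipschitz under parallel transport along geodesics. Integrating along a geodesic gives
$$
\big|f(\operatorname{Exp}_xv)-f(x)-\langle\operatorname{grad}f(x),v\rangle\big|\le\tfrac L2\|v\|^2. \tag{3}
$$

**Definition 2.2 (Geodesic convexity).** A set $\mathcal X$ is geodesically uniquely convex if any $x,y\in\mathcal X$ are joined by exactly one geodesic $[0,1]\to\mathcal X$. Its initial velocity is $\operatorname{Log}_xy$, and as in RRM, $\|\operatorname{Log}_xy\|=\operatorname{dist}(x,y)$. The function $f$ is geodesically convex on $\mathcal X$ if
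$$
f(y)\ge f(x)+\langle\operatorname{grad}f(x),\operatorname{Log}_xy\rangle\qquad(x,y\in\mathcal X). \tag{4}
$$

**Assumption 2.3.** All sectional curvatures of $\mathcal M$ are at least $\kappa$.

**Assumption 2.4.** The set $\mathcal X$ is geodesically uniquely convex, has finite diameter $\mathfrak D$, and has a nonexpansive nearest-point projection $\mathcal P_{\mathcal X}$.

**Assumption 2.5.** The point $x^*\in\mathcal X$ minimizes $f$ over $\mathcal M$.

Put $\bar\zeta=\sqrt{|\kappa|}\,\mathfrak D/\tanh(\sqrt{|\kappa|}\,\mathfrak D)$, with the value $1$ when $\kappa\mathfrak D=0$. The next lemma is known. For completeness, Appendix A derives it from Toponogov's theorem.

**Lemma 2.6 (Zhang and Sra, 2016).** *Under Assumptions 2.3 and 2.4, for $x\in\mathcal X$ and $v\in\mathrm T_x\mathcal M$,*
$$
\operatorname{dist}^2\big(\mathcal P_{\mathcal X}(\operatorname{Exp}_xv),x^*\big)\le\operatorname{dist}^2(x,x^*)-2\langle v,\operatorname{Log}_xx^*\rangle+\bar\zeta\|v\|^2. \tag{5}
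$$

## 3. Analysis of Riemannian Dueling Normalized Gradient Descent

Let $u$ be uniform on the unit sphere of $\mathrm T_x\mathcal M$. For a radius $\nu>0$, the estimator is
$$
h=\mathcal Q_f\big(\operatorname{Exp}_x(\nu u),\operatorname{Exp}_x(-\nu u)\big)\,u. \tag{6}
$$
By rotation invariance, $\mathbb E|\langle z,u\rangle|=c\|z\|$ for a constant $c$ depending only on $d$. The constant $\hat C$ of RRM equals $c\sqrt d$. A standard Gaussian vector $N\in\mathbb R^d$ has independent length and direction, so $\sqrt{2/\pi}=\mathbb E|N_1|=c\,\mathbb E\|N\|\le c\sqrt d$. Thus
$$
c\ge\sqrt{2/(\pi d)}. \tag{7}
$$

Apart from $\|h\|=1$, the convex proof uses only the following property of the estimator.

**Lemma 3.1.** *Let $f$ be geodesically $L$-smooth and $g=\operatorname{grad}f(x)$. For every $z\in\mathrm T_x\mathcal M$,*
$$
\mathbb E\langle h,z\rangle\ge c\big(\|g\|-\|g-z\|\big)-L\nu. \tag{8}
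$$

Taking $z=g$ gives descent in $f$. Taking $z$ to point away from $x^*$ gives descent in distance, as follows.

**Proposition 3.2.** *Let $f$ be geodesically $L$-smooth and geodesically convex on $\mathcal X$, and let Assumptions 2.4 and 2.5 hold. For $x\in\mathcal X$, put $w=-\operatorname{Log}_xx^*$ and $\Delta=f(x)-f^*$. If $\lambda>0$ and $\Delta>2\lambda\|w\|^2$, then*
$$
\mathbb E\langle h,w\rangle\ge\frac{3c}{4}\sqrt{\frac{\Delta}{2L}}-\frac{L\nu}{\lambda}. \tag{9}
$$

**Algorithm 1 (RDNGD, from RRM).** Start from $x_0\in\mathcal X$.

1. For $k=0,\dots,T-1$, form $h_k$ by (6) at $x_k$ with a fresh direction $u_k$, and set $x_{k+1}=\mathcal P_{\mathcal X}(\operatorname{Exp}_{x_k}(-\eta_kh_k))$.
2. Return the best point $\hat x_T$ among $x_0,\dots,x_T$, tracked with one more comparison per step.

Write $D=\operatorname{dist}^2(x_0,x^*)$ and $S=\sum_{k<T}\eta_k$. The *constant* step size rule is $\eta_k=\eta_0$. The *cosine annealing* rule is
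$$
\eta_k=\eta_{\min}+\tfrac12(\eta_0-\eta_{\min})\big(1+\cos(k\pi/T)\big),\qquad 0\le\eta_{\min}\le\eta_0.
$$
It satisfies $\eta_k\le\eta_0\le\eta_k+\eta_{T-k}$, and therefore
$$
\eta_0T/2\le S\le\eta_0T. \tag{10}
$$

**Theorem 3.3 (RRM, Theorem 3.6).** *Let $f$ be geodesically $L$-smooth, $\mathcal X=\mathcal M$ and $\epsilon>0$. Take $\eta_0=1/\sqrt T$ and $\nu=\hat C\sqrt{2\pi}\,\epsilon/(4dL)$, with either of the following.*

*(i) **Constant step size.** $T=\big\lceil L^2d(D+1)^2/(\hat C^2\epsilon^2)\big\rceil$.*

*(ii) **Cosine annealing step size.** $T=\big\lceil L^2d(4D+1)^2/(\hat C^2\epsilon^2)\big\rceil$.*

*Draw $R\in\{0,\dots,T-1\}$ independently with $\mathbb P(R=k)=\eta_k/S$. Then $\mathbb E\|\operatorname{grad}f(x_R)\|<\epsilon$.*

**Theorem 3.4 (contains RRM, Theorem 3.7).** *Let $f$ be geodesically $L$-smooth and geodesically convex on $\mathcal X$, and let Assumptions 2.3–2.5 hold. Fix $\epsilon>0$ and put $\sigma=\frac14\sqrt{\epsilon/(\pi dL)}$. For any $\nu>0$ and any deterministic steps with $0<\eta_k\le\sigma/\bar\zeta$ and $S\ge D/\sigma$,*
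$$
\mathbb E[f(\hat x_T)]-f^*\le\tfrac7{12}\,\epsilon+12L\nu S. \tag{11}
$$
*In particular, $\mathbb E[f(\hat x_T)]-f^*<\epsilon$ for $\eta_0=\sqrt\epsilon/(4\sqrt\pi\,\bar\zeta\sqrt{dL})$ and either of the following.*

*(i) **Constant step size.***
$$
T=\Big\lceil1+\frac{16\pi dL\bar\zeta D}{\epsilon}\Big\rceil,\qquad \nu=\frac{(\epsilon/L)^{3/2}}{4\sqrt2\,d\,(\sqrt D+\eta_0T)^2}.
$$

*(ii) **Cosine annealing step size.***
$$
T=\Big\lceil1+\frac{32\pi dL\bar\zeta D}{\epsilon}\Big\rceil,\qquad \nu=\frac{(\epsilon/L)^{3/2}}{4\sqrt2\,d\,(\sqrt D+\eta_0T/2)^2}.
$$

**Remark 3.5.** By (11), any $\nu\le\epsilon/(30LS)$ suffices. For small $\epsilon$, this permits a radius of order $(\epsilon/L)^{3/2}/(\sqrt d\,D)$, whereas (i) and (ii) prescribe order $(\epsilon/L)^{5/2}/(d^2D^2)$. Our proofs also cover all $d\ge1$ and all $\eta_{\min}$. RRM's density estimate needs $d\ge3$, and their cosine sums assume $\eta_{\min}=0$.

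**Remark 3.6.** If $f$ is $C^2$ and $\mathcal X$ has nonempty interior, Assumption 2.5 can be weakened to $\operatorname{grad}f(x^*)=0$. This covers every interior solution of (1). For an arbitrary constrained minimizer, (11) holds with $\frac7{12}\epsilon$ replaced by $G\sqrt{\epsilon/(8L)}$, where $G=\sup_{\mathcal X}\|\operatorname{grad}f\|$. Both statements are proved in Appendix E.

## 4. Conclusion

A comparison can pick the wrong sign only in a direction where the slope is small. It is therefore enough to bound the cost of a wrong sign, without estimating its probability. This gives Lemma 3.1 and, from it, both complexity bounds for RDNGD.

## References

Bergou, E. H., Gorbunov, E., and Richtárik, P. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30(4), 2020.

Bolker, E. D. A class of convex bodies. *Transactions of the American Mathematical Society*, 145, 1969.

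Cheeger, J. and Ebin, D. G. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

Lobanov, A. A few accelerated results when the oracle can only compare function values. arXiv:2612.48260, 2026.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Ren, Y., Roy, A., and Ma, S. Riemannian dueling optimization. *ICML*, 2026. arXiv:2603.00023.

Richtárik, P. and Mahran, A. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

Saha, A., Koren, T., and Mansour, Y. Dueling convex optimization. *ICML*, PMLR 139:9245–9254, 2021.

Scheinberg, K. and Xiong, Z. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

Zhang, H. and Sra, S. First-order methods for geodesically convex optimization. *COLT*, 2016. arXiv:1602.06053.

## Appendix A. Proof of Lemma 2.6

The projection is nonexpansive and fixes $x^*$, so we may omit it. We use Toponogov's hinge theorem (Cheeger and Ebin, 1975, Theorem 2.2) in the following form. Suppose two geodesics, one of them minimizing, leave a point of a complete manifold with curvature at least $-|\kappa|$. Then their endpoints are no farther apart than those of a hinge with the same lengths and angle in the plane of constant curvature $-|\kappa|$.

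It therefore suffices to work in that plane. For $\kappa=0$, (5) is the law of cosines. Otherwise, rescale so that the curvature is $-1$.

Let $a(t)$ be the distance to $x^*$ along the unit-speed geodesic through $x$ in direction $v\ne0$, and let $p=\min a\le\mathfrak D$. At $x$, the derivative of $a^2/2$ is $-\langle v,\operatorname{Log}_xx^*\rangle/\|v\|$. By Taylor's formula, it remains to show that $(a^2/2)''\le\bar\zeta$.

If $p=0$, this second derivative is $1$. Otherwise $\cosh a=\cosh p\cosh(t-t_0)$, which gives $1-a'^2=\sinh^2p/\sinh^2a$ and $a''=(1-a'^2)\coth a$. Hence
$$
(a^2/2)''=1+\psi(a)\sinh^2p,\qquad\psi(a)=\frac{a\cosh a-\sinh a}{\sinh^3a}.
$$
The numerator and denominator of $\psi$ vanish at $0$, and the ratio of their derivatives, $2a/(3\sinh2a)$, decreases. So $\psi$ decreases, and $(a^2/2)''\le1+\psi(p)\sinh^2p=p\coth p\le\bar\zeta$. ∎

## Appendix B. Proofs of Lemma 3.1 and Proposition 3.2

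### B.1. Proof of Lemma 3.1

By construction, $h=\pm u$ and $f(\operatorname{Exp}_x(\nu h))\ge f(\operatorname{Exp}_x(-\nu h))$. So (3) gives $\langle h,g\rangle\ge-L\nu/2$, and hence $\langle h,g\rangle\ge|\langle u,g\rangle|-L\nu$. For every $u$, therefore,
$$
\langle h,z\rangle=\langle h,g\rangle-\langle h,g-z\rangle\ge|\langle u,g\rangle|-|\langle u,g-z\rangle|-L\nu.
$$
Take expectations. ∎

### B.2. Proof of Proposition 3.2

Assumption 2.5 and (3) with $v=-g/L$ give $\|g\|^2\le2L\Delta$. Convexity (4) gives $0<\Delta\le\langle g,w\rangle$. Thus $g\ne0$ and
$$
\frac{\langle g,w\rangle}{\|g\|}\ge\sqrt{\frac\Delta{2L}}. \tag{12}
$$
Since $a-b\ge(a^2-b^2)/(2a)$ for $a>0$, and $\lambda\|w\|^2\le\frac12\langle g,w\rangle$, we have
$$
\|g\|-\|g-\lambda w\|\ge\frac{2\lambda\langle g,w\rangle-\lambda^2\|w\|^2}{2\|g\|}\ge\frac{3\lambda}4\,\frac{\langle g,w\rangle}{\|g\|}.
$$
Apply (8) with $z=\lambda w$, divide by $\lambda$, and use (12). ∎

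## Appendix C. Proof of Theorem 3.3

Here and below, $\mathbb E_k$ denotes expectation conditional on $u_0,\dots,u_{k-1}$. By (3) and Lemma 3.1 with $z=g$,
$$
\mathbb E_kf(x_{k+1})\le f(x_k)-c\eta_k\|\operatorname{grad}f(x_k)\|+L\nu\eta_k+\tfrac L2\eta_0\eta_k.
$$
Take expectations, sum over $k$, and use $f(x_0)-f^*\le LD/2$. This gives
$$
\mathbb E\|\operatorname{grad}f(x_R)\|\le\frac Lc\Big(\frac D{2S}+\frac{\eta_0}2\Big)+\frac{L\nu}c. \tag{13}
$$
In case (i), the first term equals $L(D+1)/(2c\sqrt T)$. In case (ii), it is at most $L(2D+1)/(2c\sqrt T)$ by (10). In both cases it is at most $\epsilon/2$. The second term equals $\epsilon\sqrt{\pi/(8d)}$, which is less than $\epsilon/2$ for $d\ge2$.

**The constant in dimension one.** Here $c=1$. Since $\frac34\sqrt{\pi/8}<\frac12$, it suffices to prove (13) with $\frac34\nu$ in place of $\nu$. Lift to the universal cover $\mathbb R$, keeping $|x_0-x^*|^2=D$.

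If $S\le\frac34\nu$, averaging the bound $|f'(x_k)|\le L(\sqrt D+\sum_{j<k}\eta_j)$ gives
$$
\mathbb E|f'(x_R)|\le L\big(\sqrt D+S/2\big)\le L\big(D/(2S)+S\big),
$$
which suffices.

If $S>\frac34\nu$, put $F(x)=\frac1{2\nu}\int_{-\nu}^{\nu}f(x+t)\,dt$. Then $F$ is $L$-smooth, $F\ge f^*$, and $h_kF'(x_k)=|F'(x_k)|$. Also $|F'-f'|\le L\nu/2$ and $F(x_0)-f^*\le\frac L2(D+\nu^2/3)$. Telescoping $F$ instead of $f$ gives (13) with $\nu$ replaced by $\nu/2+\nu^2/(6S)<\frac34\nu$. ∎

## Appendix D. Proof of Theorem 3.4

### D.1. Proof of the Bound (11)

Write
$$
w_k=-\operatorname{Log}_{x_k}x^*,\qquad r_k=\|w_k\|,\qquad\xi_k=\langle h_k,w_k\rangle,\qquad\Delta_k=f(x_k)-f^*.
$$
The final error is $\hat\Delta=\min_{k\le T}\Delta_k$. Put $\lambda=2L\nu/\sigma$. Let $\tau$ be the first $k<T$ with $\Delta_k\le2\lambda r_k^2$, or $\tau=T$ if there is none.

The event $\{k<\tau\}$ is determined by $u_0,\dots,u_{k-1}$. On it, (5), (7) and (9) give
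$$
r_{k+1}^2\le r_k^2-2\eta_k\xi_k+\sigma\eta_k,\qquad 2\,\mathbb E_k\xi_k\ge6\sigma\sqrt{\Delta_k/\epsilon}-\sigma.
$$
Define the potential
$$
Y_k=r_k^2+6\sigma\sum_{j<k}\eta_j\sqrt{\Delta_j/\epsilon}+2\sigma\sum_{k\le j<T}\eta_j,
$$
so that $Y_0=D+2\sigma S\le3\sigma S$. On $\{k<\tau\}$, the two inequalities above yield
$$
0\le Y_{k+1}\le Y_k-2\eta_k(\xi_k-\mathbb E_k\xi_k).
$$
Since $\xi_k^2\le r_k^2\le Y_k$ and $\eta_k\le\sigma$, on the same event we obtain
$$
\mathbb E_kY_{k+1}\le Y_k,\qquad\mathbb E_kY_{k+1}^2\le Y_k^2+4\sigma\eta_kY_k.
$$
The first inequality gives $\mathbb EY_{\min(k,\tau)}\le Y_0$ for every $k\le T$. Summing the second over $k<\tau$ then gives $\mathbb EY_\tau^2\le Y_0^2+4\sigma SY_0$. Thus
$$
\mathbb EY_\tau\le3\sigma S,\qquad\mathbb EY_\tau^2\le21\sigma^2S^2. \tag{14}
$$

If $\tau<T$, then $\hat\Delta\le2\lambda r_\tau^2\le2\lambda Y_\tau$. If $\tau=T$, then $Y_\tau\ge6\sigma S\sqrt{\hat\Delta/\epsilon}$. On every run, therefore,
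$$
\hat\Delta\le2\lambda Y_\tau+\frac{\epsilon\,Y_\tau^2}{36\sigma^2S^2}.
$$
By (14), $\mathbb E\hat\Delta\le12L\nu S+\frac7{12}\epsilon$. ∎

### D.2. Proof of Parts (i) and (ii)

If $D<2\epsilon/L$, then $\operatorname{grad}f(x^*)=0$ and (3) give $\hat\Delta\le\Delta_0\le LD/2<\epsilon$.

Otherwise, let $A=\eta_0T$ in case (i) and $A=\eta_0T/2$ in case (ii). In both cases $\eta_k\le\eta_0=\sigma/\bar\zeta$ and $A\le S\le2A$, by (10). The choice of $T$ gives $A\ge D/\sigma\ge8\sqrt{\pi\epsilon/L}$. So (11) applies, and
$$
L\nu S\le2LA\cdot\frac{(\epsilon/L)^{3/2}}{4\sqrt2\,A^2}\le\frac{\epsilon}{16\sqrt{2\pi}}<\frac\epsilon{40}.
$$
Hence $\mathbb E\hat\Delta\le(\frac7{12}+\frac3{10})\epsilon<\epsilon$. ∎

## Appendix E. Proof of Remark 3.6

This appendix is not needed for the theorems. Assumption 2.5 was used only to obtain (12) and $\operatorname{grad}f(x^*)=0$.

**Stationary minimizers.** Let $f$ be $C^2$, let $\mathcal X$ have nonempty interior, and let $\operatorname{grad}f(x^*)=0$. The set $\mathcal X$ is closed, because nearest points exist. For $x\in\mathcal X$ and $0<s\le1$, uniqueness of geodesics makes $y\mapsto\operatorname{Exp}_x(s\operatorname{Log}_xy)$ a continuous injection of $\mathcal X$ into itself. By invariance of domain, it sends interior points to interior points. Letting $s\to0$ shows that the interior is dense in $\mathcal X$.

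Convexity and smoothness give $0\preceq\operatorname{Hess}f\preceq LI$ on the interior, and hence on $\mathcal X$. Integrating in a parallel frame along the geodesic from $x^*$ to $x$ gives $g=Hw$ with $0\preceq H\preceq LI$. Thus $\|g\|^2\le L\langle g,w\rangle$. Together with $\Delta\le\langle g,w\rangle$, this implies (12).

**Arbitrary minimizers.** We may assume $G>0$. Replace (12) by $\langle g,w\rangle/\|g\|\ge\Delta/G$, and replace $\sqrt{\Delta_j}$ by $\sqrt{2L}\,\Delta_j/G$ in $Y_k$. The argument of Appendix D.1 again gives $\mathbb EY_\tau\le3\sigma S$, and now
$$
\hat\Delta\le2\lambda Y_\tau+\frac{G\,Y_\tau}{6\sigma S}\sqrt{\frac{\epsilon}{2L}}.
$$
Taking expectations gives $\mathbb E\hat\Delta\le12L\nu S+G\sqrt{\epsilon/(8L)}$. ∎
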